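\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\Cz}{\mathbb{C}^0}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\row}{_{\mathrm{row}}}
\newcommand{\hi}{_{H_\infty}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\title{Uniform Scale-free $H_\infty$ Almost Output Synchronization of
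Heterogeneous Multi-agent Systems:\\ Solvability and Optimal Accuracy of
Linear Time-invariant Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing scale-free protocols for $H_\infty$ almost output synchronization are
designed without knowledge of the graph, but reach a prescribed accuracy only
after graph-dependent tuning. We determine when one linear time-invariant
protocol, tuned once, makes the $H_\infty$ norm from the disturbances to every
pairwise output difference small on a whole family of directed graphs. The
agents are right-invertible and introspective, their models come from a finite
set, and equal models receive equal controllers. We give a necessary and
sufficient condition for an arbitrary family of graphs with spanning trees. It
holds for balanced graphs of any size with weights bounded below. If the
channels from disturbance to local measurement have no zeros on the imaginary
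axis, the optimal uniform accuracy equals the local $H_\infty$ filtering error
of the agents times a constant of the graph family. Uniform almost regulated
output synchronization is obtained on undirected graphs with weights bounded
below.
\end{abstract}

\section{Introduction}

A synchronization protocol for a large multi-agent system (MAS) often has to be
fixed before the network is known. When the agents have different models, the
natural objective is agreement of their outputs. This is easier for
introspective agents, which measure part of their own state, because local
precompensators can give them a common input-output behavior \cite{yang}.

In the presence of disturbances, $H_\infty$ almost synchronization asks for an
arbitrarily small gain from the disturbances to the disagreement. Earlier
designs treat the network in three ways:
\begin{enumerate}
\item Linear protocols that use prior information on the graph.
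\item Scale-free linear protocols with a tuning parameter.
\item Adaptive protocols with a different performance objective.
\end{enumerate}

The first group includes \cite{peymani} for introspective agents and
\cite{zhang} for heterogeneous agents that exchange no controller states.
Solvability conditions for identical agents are given in \cite{ejc}.

The second group consists of designs such as \cite{liu} for identical agents
and the closest earlier work, by Nojavanzadeh, Liu, Saberi and Stoorvogel
\cite{source}, for heterogeneous introspective agents. Theorem~1 of
\cite{source} provides a protocol with a parameter $\eps$ that synchronizes
the outputs on every graph with a spanning tree. On each fixed graph, the
$H_\infty$ norm from the disturbances to $y_i-y_j$ is $O(\eps)$. The constant
depends on the graph. Indeed, for single integrators on an undirected path with
$N$ nodes, this norm is at least $\eps N^{3/2}/5$ (Section~\ref{sec:ex}).

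Stoorvogel, Saberi and Nojavanzadeh \cite{delta2} name this graph-dependent
tuning as a drawback of almost synchronization. They follow the third approach,
as does \cite{delta1}: for identical agents, nonlinear adaptive protocols give
an ultimate bound on a weighted sum of the differences between an agent and its
neighbors. That objective does not prescribe the difference between distant
agents. Related work gives synthesis conditions whose size is independent of $N$
\cite{ardelean}, and describes how performance depends on the network for
particular controllers or topologies \cite{bamieh,herman,pirani}.

In this paper the protocol is tuned first, and the graph is chosen afterwards
from an arbitrary family $\FF$ of graphs with spanning trees. We keep the agent
assumptions, the linear time-invariant protocol form and the pairwise norm of
\cite{source}. The agent models come from a finite set, and equal models
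receive equal controllers. The contributions are as follows.
\begin{itemize}
\item We design a protocol that has the guarantees of \cite[Theorem~1]{source}
and, in addition, has gain $O(\eps^{1/4})$ \emph{uniformly} over all connected
balanced graphs with weights bounded below. No bound on the size, the degrees
or the algebraic connectivity is needed (Theorems~\ref{thm:design}
and~\ref{thm:graphs}).
\item If the channels from disturbance to local measurement have no zeros on
the imaginary axis, the infimum of the accuracy that a scale-free protocol can
guarantee on $\FF$ is exactly $\gamma_0\,\kappa(\FF)$. Here $\gamma_0$ is a
filtering error that depends only on the agents, and $\kappa(\FF)$ depends only
on the graphs. The same design approaches this value for every $\FF$
(Theorem~\ref{thm:exact}).
\item Without that condition on zeros, we give a necessary and sufficient
condition for arbitrarily good uniform accuracy (Theorem~\ref{thm:iff}).
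\item We make the regulated result \cite[Theorem~2]{source} uniform over
undirected graphs with weights bounded below (Theorem~\ref{thm:reg}).
\end{itemize}
As in \cite{source}, the requirements concern the outputs only. Internal
stability is discussed in Remark~\ref{rem:internal}.

Several ingredients are borrowed. The precompensator is a variant of the
homogenization in \cite{yang,peymani}. Synchronized reference generators come
from \cite{scardovi,wieland}. Our averaging filter is the proportional dynamic
consensus estimator of \cite{freeman}, applied to the local estimation errors.
The cascade in Section~\ref{sec:reg} combines the passivity argument of
\cite{tuna} with the serial idea of \cite{hansson}. The bound for balanced
graphs is a Nash-type estimate, and corresponds to known $t^{-1/2}$ bounds on
return probabilities \cite{lyons,boczkowski}. Lemma~\ref{lem:kappa} uses the
argument of the mean ergodic theorem. To our knowledge, the uniform guarantee,
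the matching lower bound and the solvability criterion are new.

\subsection*{Notations and Background}

We write $\Cp$ for the open right half plane, $\Cz$ for the imaginary axis,
$\e_i$ for the unit vectors and $\one$ for the vector of ones. The Euclidean
and spectral norms are $\|\cdot\|$, the $\ell^1$ norm of a vector is
$\|\cdot\|_1$, and the largest absolute row sum of a matrix is $\|\cdot\|\row$.
Rational matrices have real coefficients, and are called stable if they have no
poles in $\Cp\cup\Cz$. We put $\|T\|\hi=\sup_{s\in\Cp}\|T(s)\|$. For a proper
stable $T$ this is the supremum over $\Cz$. An $N\times N$ matrix acts on
stacked vector signals through its Kronecker product with an identity. We often
use
\begin{equation}\label{rolloff}
|1-(1+\eps s)^{-n}|\le\min\{2,\,n\eps|s|\},\qquad s\in\Cz,\ \eps>0.
\end{equation}

A graph $\G$ has $N\ge2$ nodes and weights $a_{ij}\ge0$, with $a_{ii}=0$. Agent
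$i$ receives information from agent $j$ if $a_{ij}>0$. The Laplacian is given
by $(Lf)_i=\sum_ja_{ij}(f_i-f_j)$. The graph is \emph{balanced} if
$\one\T L=0$, which includes undirected graphs. If $\G$ has a directed spanning
tree, zero is a simple eigenvalue of $L$ and the other eigenvalues lie in $\Cp$
\cite[Lemma~3.3]{ren}. In that case $e^{-Lt}\to\one\varpi\T$ exponentially, for
a probability vector $\varpi$.

The matrix $e^{-Lt}$ is stochastic, and
$(zI+L)^{-1}=\int_0^\infty e^{-zt}e^{-Lt}dt$ for $z\in\Cp$. Hence
\begin{equation}\label{resbound}
\|(zI+L)^{-1}\|\row\le1/\re z,\qquad z\in\Cp .
\end{equation}
For $\tau>0$, the matrix $R_\tau=(I+\tau L)^{-1}$ is stochastic, and
\begin{equation}\label{LR}
LR_\tau=R_\tau L=(I-R_\tau)/\tau .
\end{equation}
Its $i$th row is the distribution of the random walk with generator $-L$,
started at $i$ and stopped at an exponential time of mean $\tau$. For a
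stochastic matrix $P$, let
\[
\diam P=\max_{i,j}\|(\e_i-\e_j)\T P\|\in[0,\sqrt2].
\]

We also need three elementary facts.
\begin{itemize}
\item[(F1)] A real vector $f$ with zero sum is $\frac12\|f\|_1$ times a convex
combination of vectors $\e_i-\e_j$. Consequently $\diam(P_1P_2)\le\diam P_2$
for stochastic $P_1,P_2$.
\item[(F2)] Suppose that rational matrices without poles in $\Cp$ converge to a
rational matrix, locally uniformly on $\Cp$ minus a finite set. Then the limit
has no poles in $\Cp$, by Cauchy's formula for the Laurent coefficients.
\item[(F3)] For a stable rational matrix $H$ there is a rational matrix
$H^\dagger$ such that $HH^\dagger$ is polynomial and $HH^\dagger H=H$. It has no
pole at any point of $\Cp\cup\Cz$ where $H$ has its normal rank. To see this,
write the Smith--McMillan form as $H=U\Lambda V$. Here $\Lambda$ is diagonal and
nonsingular, and the polynomial matrices $U,V$ have a polynomial left inverse
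$U'$ and right inverse $V'$, respectively. Take $H^\dagger=V'\Lambda^{-1}U'$, or
$H^\dagger=0$ if $H=0$.
\end{itemize}

\section{Problem formulation}

The agents are
\begin{equation}\label{agent}
\dot x_i=A_ix_i+B_iu_i+E_i\omega_i,\qquad y_i=C_ix_i,\qquad z_i=C_i^mx_i,
\qquad i=1,\dots,N,
\end{equation}
with input $u_i$, disturbance $\omega_i$, output $y_i\in\R^p$ and local
measurement $z_i$. Each model $(A_i,B_i,E_i,C_i,C_i^m)$ belongs to a finite set
$\MM$, and may occur any number of times. We omit the index $i$ when discussing
one model. Through the network, agent $i$ receives
\begin{equation}\label{zeta}
\zeta_i=\sum_ja_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_ja_{ij}(\xi_i-\xi_j),
\end{equation}
where $\xi_j$ is a message generated by the controller of agent $j$.

\begin{definition}
The set of all graphs with a directed spanning tree, of any size, is denoted by
$\GG$. A \emph{family} is a nonempty subset $\FF\subseteq\GG$.
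\end{definition}

\begin{definition}\label{def:protocol}
A \emph{protocol} $\PP$ assigns to each model in $\MM$ one finite-dimensional
linear time-invariant controller
\begin{equation}\label{protocol}
\begin{aligned}
\dot x_c&=A_cx_c+B_c\zeta+C_c\hat\zeta+D_cz,\\
u&=E_cx_c+F_c\zeta+G_c\hat\zeta+H_cz,\qquad \xi=M_cx_c,
\end{aligned}
\end{equation}
with a common dimension of $\xi$. It is \emph{scale-free} if, for $\omega=0$,
we have $y_i-y_j\to0$ for all $i,j$, all $\G\in\GG$, all assignments of models
to nodes and all initial conditions.
\end{definition}

Let $T_{ij}$ be the closed-loop transfer matrix from the stacked disturbance
$\omega$ to $y_i-y_j$. Let $\Gamma(\PP,\G)$ be the maximum of $\|T_{ij}\|\hi$
over all pairs $i,j$ and all assignments of models to the nodes of $\G$. The
\emph{optimal uniform accuracy} on $\FF$ is
\[
\gamma^*(\FF)=\inf_{\PP\text{ scale-free}}\ \sup_{\G\in\FF}\ \Gamma(\PP,\G).
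\]
The orders of the controllers and the dimension of the messages are
unrestricted.

\begin{problem}\label{prob1}
The \textbf{uniform scale-free $H_\infty$ almost output synchronization
problem} on $\FF$ asks, for every $\gamma>0$, for a scale-free protocol $\PP$
with $\Gamma(\PP,\G)\le\gamma$ for all $\G\in\FF$. Thus it is solvable exactly
when $\gamma^*(\FF)=0$.
\end{problem}

Theorem~1 of \cite{source} addresses this problem for finite families.

For regulation, a reference is generated by
\begin{equation}\label{exo}
\dot x_r=A_rx_r,\qquad y_r=C_rx_r .
\end{equation}
Let $\iota_i\in\{0,1\}$ indicate membership of a root set $\mathscr C$. As in
\cite{source}, agent $i$ knows $\iota_i$ and receives
$\bar\zeta_i=\zeta_i+\iota_i(y_i-y_r)$ in place of $\zeta_i$. We call
$(\G,\mathscr C)$ \emph{rooted} if every node can be reached from $\mathscr C$.
The eigenvalues of $\bar L=L+\diag\{\iota_i\}$ then lie in $\Cp$, as one sees by
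adding the exosystem to the graph as a node.

\begin{problem}\label{prob2}
The \textbf{uniform scale-free $H_\infty$ almost regulated output
synchronization problem} on a set of rooted pairs asks, for every $\gamma>0$,
for controllers \eqref{protocol}, depending on the model and on $\iota_i$, such
that
\begin{itemize}
\item for $\omega=0$, we have $y_i-y_r\to0$ on every rooted pair and for all
initial conditions;
\item the $H_\infty$ norm from $\omega$ to each $y_i-y_r$ is at most $\gamma$ on
every pair in the given set.
\end{itemize}
Both properties are required for all assignments of models to nodes.
\end{problem}

Our standing assumption is contained in Assumption~1 of \cite{source}.

\begin{assumption}\label{ass:agent}
For every model in $\MM$, $(A,B)$ is stabilizable, $(C,A,B)$ is
right-invertible and $(C^m,A)$ is detectable.
\end{assumption}

The next assumption is used only in Theorem~\ref{thm:exact}.

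\begin{assumption}\label{ass:zero}
For every model in $\MM$, $(C^m,A,E)$ has no invariant zeros on $\Cz$. That is,
$\left(\begin{smallmatrix}sI-A&-E\\C^m&0\end{smallmatrix}\right)$ has its normal
rank at every $s\in\Cz$.
\end{assumption}

The results involve one constant of the agents and one of the graphs. For each
model, fix any $K$ such that $A_K=A-KC^m$ is Hurwitz, and put
\[
H_y=C(sI-A_K)^{-1}E,\qquad H_z=C^m(sI-A_K)^{-1}E .
\]
By row operations and a Schur complement, Assumption~\ref{ass:zero} says that
$H_z$ has its normal rank everywhere on $\Cz$.

\begin{definition}
The \emph{local filtering error} and the \emph{graph constant} are
\[
\gamma_0=\max_{\MM}\ \inf_{Q\text{ proper, stable}}\|H_y-QH_z\|\hi,
\qquad
\kappa(\FF)=\lim_{\tau\to\infty}\ \sup_{\G\in\FF}\ \diam R_\tau .
\]
\end{definition}

The inner infimum in $\gamma_0$ is the optimal $H_\infty$ error with which an
agent can estimate its own output from $u$ and $z$.

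\begin{lemma}\label{lem:kappa}
The limit $\kappa(\FF)$ exists. Moreover,
$\sup_{\G\in\FF}\diam(R_\tau^m)\ge\kappa(\FF)$ for all $\tau>0$ and all integers
$m\ge1$.
\end{lemma}

\begin{proof}
By \eqref{LR}, $R_t(I-R_\tau)=(\tau/t)(I-R_t)R_\tau$. Telescoping gives
$\|R_t-R_tR_\tau^m\|\row\le2m\tau/t$. By (F1),
\[
\diam R_t\le\diam(R_\tau^m)+4m\tau/t .
\]
Therefore $\limsup_{t\to\infty}\sup_\FF\diam R_t\le\sup_\FF\diam(R_\tau^m)$.
Taking $m=1$ and the lower limit as $\tau\to\infty$ shows that the limit exists.
The same inequality gives the second claim.
\end{proof}

\section{Uniform scale-free $H_\infty$ almost output synchronization}
\label{sec:sync}

Each agent first estimates its own output and makes the estimate follow a
command. The agents then use the network to average their estimation errors.
The synchronized trajectory comes from a separate generator, which the
disturbances never reach. The design has three steps.

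\medskip\noindent\textbf{Step I: choosing the target model and the local filters.}
Choose any pair $(C_d,A_d)$ with $p$ outputs such that $A_d$ has no eigenvalue
in $\Cp$. Fix $\delta>0$. For each model, choose a strictly proper stable $Q$
for which $\|H_y-QH_z\|\hi$ is within $\delta$ of its infimum. Thus
\begin{equation}\label{H}
H:=H_y-QH_z\quad\text{satisfies}\quad\|H\|\hi\le\gamma_0+\delta .
\end{equation}
Strict properness costs nothing, by the following observation.
\begin{itemize}
\item[(F4)] Let $Q$ be stable, possibly improper, with $QH_z$ strictly proper.
For a large fixed $l$, the filter $(1+\beta s)^{-l}Q$ is strictly proper and
stable. By \eqref{rolloff}, $(1+\beta s)^{-l}QH_z\to QH_z$ in $H_\infty$ as
$\beta\downarrow0$.
\end{itemize}

\medskip\noindent\textbf{Step II: designing precompensators.}
Choose $F$ such that $A+BF$ is Hurwitz. The matrix $G=C(sI-A-BF)^{-1}B$ is
right-invertible, so $GG^\dagger=I_p$. Take any $n\ge1$ for which
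$W=(s+1)^{-n}G^\dagger$ is strictly proper. Let $(C_W,A_W,B_W)$ and
$(C_Q,A_Q,B_Q)$ be minimal realizations of $W$ and $Q$.
\begin{tcolorbox}[colback=white]
With $\nu=z-C^m\hat x$, the precompensator is
\begin{equation}\label{pre1}
\begin{aligned}
\dot{\hat x}&=A\hat x+Bu+K\nu,& u&=F\hat x+C_Wx_W,\\
\dot x_W&=A_Wx_W+B_Wv,& \hat y&=C\hat x+C_Qx_Q,\\
\dot x_Q&=A_Qx_Q+B_Q\nu .
\end{aligned}
\end{equation}
Write it as $\dot{\bar x}=\bar A\bar x+\bar Bv+\bar K\nu$, $\hat y=\bar C\bar x$,
where $\bar x=(\hat x,x_W,x_Q)$. For $\eps\in(0,1]$ and a new input $r$, set
\begin{equation}\label{pre2}
v=\eps^{-n}\bigl(r-\bar C(I+\eps\bar A)^n\bar x\bigr).
\end{equation}
\end{tcolorbox}

\noindent\textbf{Step III: designing the collaborative protocol.}
Let $n_i$ be the integer $n$ chosen for the model of agent $i$.
\begin{tcolorbox}[colback=white]
Agent $i$ sends $\xi_i=(w_i,\ \eta_i-\hat y_i)$. With
$\hat\zeta_i=(\hat\zeta_{i,1},\hat\zeta_{i,2})$ partitioned accordingly, it runs
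\begin{equation}\label{pro1}
\begin{aligned}
\dot w_i&=A_dw_i-\hat\zeta_{i,1},\\
\eps\dot\eta_i&=-\eta_i-\eps^{-1}(\zeta_i+\hat\zeta_{i,2}),\\
r_i&=\eta_i+C_d(I+\eps A_d)^{n_i}w_i .
\end{aligned}
\end{equation}
\end{tcolorbox}
Equations \eqref{pre1}--\eqref{pro1} define a protocol $\PP_{\delta,\eps}$ of
the form \eqref{protocol}. An agent needs only its own model, the target model
and the two parameters.

\begin{theorem}\label{thm:design}
Let Assumption~\ref{ass:agent} hold and let $\delta>0$. There is a constant $c$,
independent of $\eps$, of the graph and of its size, such that for all
$\eps\in(0,1]$ and all $\G\in\GG$:
\begin{enumerate}
\item Without disturbances, $y_i(t)-C_de^{A_dt}\sum_k\varpi_kw_k(0)\to0$ for all
$i$ and all initial conditions. In particular, $\PP_{\delta,\eps}$ is
scale-free.
\item With disturbances,
\begin{equation}\label{upper}
\Gamma(\PP_{\delta,\eps},\G)\le(\gamma_0+\delta)\diam R_{1/\eps}+c\,\eps .
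\end{equation}
\end{enumerate}
Consequently $\gamma^*(\FF)\le\gamma_0\,\kappa(\FF)$ for every family $\FF$.
\end{theorem}

\begin{proof}
We write $\sigma=1+\eps s$ and $\tau=1/\eps$, and proceed in four steps.

1) \textit{The compensated agent.}
The observer error $\tilde x=x-\hat x$ satisfies
$\dot{\tilde x}=A_K\tilde x+E\omega$, and $\nu=C^m\tilde x$. The estimation error
\[
d:=y-\hat y=C\tilde x-C_Qx_Q
\]
is therefore independent of $r$, and its transfer matrix from $\omega$ is $H$.

We have $\bar C(sI-\bar A)^{-1}\bar B=GW=(s+1)^{-n}I$. Hence
$\bar C\bar A^l\bar B=0$ for $l<n-1$, and $\bar C\bar A^{n-1}\bar B=I$. Put
$\chi_l=\bar C(I+\eps\bar A)^l\bar x$ for $0\le l<n$, and $\chi_n=r$. By
\eqref{pre2},
\[
\eps\dot\chi_l=-\chi_l+\chi_{l+1}+\eps\,\bar C(I+\eps\bar A)^l\bar K\nu,
\qquad 0\le l<n .
\]
Thus $\hat y=\chi_0$ is the output of an exponentially stable system with state
$(\tilde x,\chi_0,\dots,\chi_{n-1})$. For zero initial conditions,
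\begin{equation}\label{comp}
y=\hat y+d,\qquad d=H\omega,\qquad \hat y=\sigma^{-n}r+J_\eps\omega,
\end{equation}
where
\[
J_\eps=\eps\sum_{l=0}^{n-1}\sigma^{-l-1}\bar C(I+\eps\bar A)^l\bar KH_z,
\qquad\text{so that}\qquad\|J_\eps\|\hi=O(\eps).
\]
Other initial conditions add an exponentially decaying term to $\hat y$. So far
we have not used the stability of $Q$. Since $Q$ is stable, the term that they
add to $d$ also decays exponentially.

2) \textit{The network.}
By \eqref{zeta}, $\zeta+\hat\zeta_2=L(y+\eta-\hat y)=L(d+\eta)$. Hence
\begin{equation}\label{net}
w(t)=(e^{-Lt}\otimes e^{A_dt})w(0),\qquad
\eps\dot\eta=-(I+\tau L)\eta-\tau Ld .
\end{equation}

3) \textit{Synchronization without disturbances.}
Let $\omega=0$. Then $d\to0$, and $\eta\to0$ because $-(I+\tau L)$ is Hurwitz.
Put $w_s(t)=e^{A_dt}\sum_k\varpi_kw_k(0)$. Since $e^{A_dt}$ grows at most
polynomially, \eqref{net} gives $w_i-w_s\to0$. It follows that
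\[
r_i-\Bigl(1+\eps\frac{d}{dt}\Bigr)^{n_i}C_dw_s\to0 .
\]
Step 1 now gives $\hat y_i-C_dw_s\to0$, and so $y_i-C_dw_s\to0$.

4) \textit{The disturbance gain.}
For zero initial conditions we have $w=0$. Let $\Phi=\diag\{\sigma^{-n_i}\}$.
From \eqref{comp} and \eqref{net},
\[
y=Sd+\diag\{J_{\eps,i}\}\,\omega,\qquad
S=I-\Phi+\sigma\Phi(\sigma I+\tau L)^{-1}.
\]
All these transfer matrices are stable. The identity
\[
\sigma(\sigma I+\tau L)^{-1}-R_\tau=\eps s\,(\sigma I+\tau L)^{-1}(I-R_\tau)
\]
yields
\[
S-R_\tau=\bigl[I-\Phi+\eps s\,\Phi(\sigma I+\tau L)^{-1}\bigr](I-R_\tau).
\]
On $\Cz$ we have $\re\sigma=1$. Let $\bar n$ be the largest $n$ over $\MM$.
Applying \eqref{rolloff}, and \eqref{resbound} to the Laplacian $\tau L$, we
obtain
\[
\|S(s)-R_\tau\|\row\le2(\bar n+1)\eps|s|,\qquad s\in\Cz .
\]
For $f\in\mathbb C^N$, the block row $(f_1H_1\ \cdots\ f_NH_N)$ has norm at most
$\|f\|\max_k\|H_k\|$. Therefore, on $\Cz$,
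\[
\|T_{ij}(s)\|\le(\gamma_0+\delta)\diam R_\tau
+4(\bar n+1)\eps\max_\MM\|sH(s)\|+2\max_\MM\|J_\eps\|\hi .
\]
Each $H$ is stable and strictly proper, so $sH(s)$ is bounded on $\Cz$. This
proves \eqref{upper}. For the last claim, take the supremum over $\FF$, let
$\eps\to0$, and then let $\delta\to0$.
\end{proof}

\begin{remark}\label{rem:internal}
If $(C,A,B)$ is minimum-phase, then $W$ is stable by (F3), and $\bar A$ is
Hurwitz. Under \eqref{pre2}, the characteristic polynomial of the
$\bar x$-dynamics is
\[
\det(sI-\bar A)\,
\det\bigl(I+\eps^{-n}\bar C(I+\eps\bar A)^n(sI-\bar A)^{-1}\bar B\bigr)
=\det(sI-\bar A)\Bigl(\frac{s+1/\eps}{s+1}\Bigr)^{np}.
\]
The whole compensated agent is then exponentially stable. For
non-minimum-phase agents, modes that do not appear in $y$ may be unstable.
Neither Problem~\ref{prob1} nor the problem in \cite{source} excludes this.
\end{remark}

We next show that no protocol guarantees more, even if it is designed for $\FF$.

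\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{ass:agent} and~\ref{ass:zero}, every family $\FF$
satisfies
\[
\gamma^*(\FF)=\gamma_0\,\kappa(\FF).
\]
\end{theorem}

The proof extracts a local filter from an arbitrary protocol. This step does not
need Assumption~\ref{ass:zero}.

\begin{lemma}\label{lem:lower}
Let Assumption~\ref{ass:agent} hold and let $\kappa(\FF)>0$. Suppose that a
scale-free protocol $\PP$ satisfies $\Gamma(\PP,\G)\le\gamma<\infty$ for all
$\G\in\FF$. Then, for each model, there is a rational matrix $Q$ without poles
in $\Cp$ such that $T_0=H_y-QH_z$ is stable and strictly proper, and
\[
\|T_0\|\hi\le\gamma/\kappa(\FF).
\]
\end{lemma}

\begin{proof}
1) \textit{A polynomial identity.}
Assign the given model to every node. The closed loop has state matrix
$I\otimes\mathcal A_0+L\otimes\mathcal A_1$, input matrix $I\otimes\mathcal E$
and output matrix $I\otimes\mathcal C$, where
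\[
\mathcal A_0=\begin{pmatrix}A+BH_cC^m&BE_c\\D_cC^m&A_c\end{pmatrix},\quad
\mathcal A_1=\begin{pmatrix}BF_cC&BG_cM_c\\B_cC&C_cM_c\end{pmatrix},\quad
\mathcal E=\begin{pmatrix}E\\0\end{pmatrix},\quad
\mathcal C=\begin{pmatrix}C&0\end{pmatrix}.
\]
Let $T_L$ be its transfer matrix from $\omega$ to $y$, and let $m$ be the size
of $\mathcal A_0$. Expand
\[
\det(sI-\mathcal A_0-\lambda\mathcal A_1)=\sum_{l=0}^m\Delta_l(s)\lambda^l,\qquad
\mathcal C\,\mathrm{adj}(sI-\mathcal A_0-\lambda\mathcal A_1)\,\mathcal E
=\sum_{l=0}^mP_l(s)\lambda^l .
\]
The coefficients do not depend on the graph. The substitution
$\sum\lambda^lM_l\mapsto\sum L^l\otimes M_l$ preserves products. Applied to the
adjugate identity, it gives
\begin{equation}\label{polyid}
\sum_{l=0}^m\Delta_l(s)\,(L^l\otimes I)\,T_L(s)=\sum_{l=0}^mL^l\otimes P_l(s).
\end{equation}

2) \textit{From the network to an isolated agent.}
Fix $\tau>0$, $\G\in\FF$ and nodes $i,j$. Put $f\T=(\e_i-\e_j)\T R_\tau^m$. For
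$0\le l\le m$, \eqref{LR} gives
\[
f\T L^l=\tau^{-l}(\e_i-\e_j)\T R_\tau^{m-l}(I-R_\tau)^l .
\]
This row has zero sum and $\ell^1$ norm at most $2(2/\tau)^l$. By (F1) and the
hypothesis, $(f\T L^l\otimes I)T_L$ has $H_\infty$ norm at most
$\gamma(2/\tau)^l$. Multiply \eqref{polyid} on the left by $f\T\otimes I$, and
isolate the term $f\T\otimes P_0$. For every $s\in\Cp$ we get
\[
\|f\|\,\|P_0(s)\|\le\gamma|\Delta_0(s)|
+\sum_{l=1}^m\Bigl(\frac2\tau\Bigr)^l\bigl(\gamma|\Delta_l(s)|+2\|P_l(s)\|\bigr).
\]
The right side does not depend on $\G,i,j$. By Lemma~\ref{lem:kappa}, the
supremum of $\|f\|$ over these is at least $\kappa(\FF)$. Taking this supremum
and then letting $\tau\to\infty$ gives
$\kappa(\FF)\|P_0(s)\|\le\gamma|\Delta_0(s)|$. Thus the strictly proper matrix
\[
T_0:=P_0/\Delta_0=\mathcal C(sI-\mathcal A_0)^{-1}\mathcal E
\]
is bounded by $\gamma/\kappa(\FF)$ on $\Cp$. In particular, it is stable.

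3) \textit{From the isolated agent to a filter.}
Consider two nodes joined by a single edge of weight $\lambda>0$. The difference
of their states evolves with the matrix $\mathcal A_0+\lambda\mathcal A_1$.
Since $\PP$ is scale-free,
$\mathcal C(sI-\mathcal A_0-\lambda\mathcal A_1)^{-1}$ is stable. Let
$\lambda\to0$. By (F2),
\[
\begin{pmatrix}Y_1&Y_2\end{pmatrix}:=\mathcal C(sI-\mathcal A_0)^{-1}
\]
has no poles in $\Cp$. The first block column of
$(Y_1\ \ Y_2)(sI-\mathcal A_0)=\mathcal C$ can be written as
\[
Y_1(sI-A_K)=C-QC^m,\qquad Q:=-Y_1(K+BH_c)-Y_2D_c .
\]
Hence $Q$ has no poles in $\Cp$, and $T_0=Y_1E=H_y-QH_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Theorem~\ref{thm:design} gives the upper bound. For the lower bound we may
assume $\kappa(\FF)>0$. Take $\PP$, $\gamma$, a model, $Q$ and $T_0$ as in
Lemma~\ref{lem:lower}, and put
\[
\tilde Q=Q\,(H_zH_z^\dagger)=(H_y-T_0)H_z^\dagger .
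\]
By (F3), the first expression has no poles in $\Cp$. By (F3) and
Assumption~\ref{ass:zero}, the second has no poles on $\Cz$. Thus $\tilde Q$ is
stable. Also, $\tilde QH_z=QH_z=H_y-T_0$ is strictly proper. By (F4), the
infimum in the definition of $\gamma_0$ is at most $\|T_0\|\hi$ for this model.
This holds for every model, so $\gamma_0\le\gamma/\kappa(\FF)$.
\end{proof}

It remains to evaluate the graph constant. For $a>0$ and $b\ge1$, let
$\FF_{a,b}$ consist of all $\G\in\GG$ with the following two properties:
\begin{itemize}
\item the pairs $\{k,l\}$ with $a_{kl}+a_{lk}\ge a$ form a connected undirected
graph on all the nodes;
\item $\psi\T L=0$ for some vector $\psi$ with $1\le\psi_k\le b$ for all $k$.
\end{itemize}
In particular, $\FF_{a,1}$ contains every connected balanced graph whose nonzero
weights are at least $a$. For $\alpha>0$ and $0\le\beta\le\alpha$, let
$\mathbb L_{\alpha,\beta}$ be the family of chains of all lengths, with
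$a_{k+1,k}=\alpha$, $a_{k,k+1}=\beta$ and no other edges.

\begin{theorem}\label{thm:graphs}
The following statements hold.
\begin{enumerate}
\item For each $\G\in\GG$ there is $c_\G$ with $\diam R_\tau\le c_\G/\tau$.
Hence $\kappa(\FF)=0$ for finite $\FF$.
\item On $\FF_{a,b}$ we have $\diam R_\tau\le\sqrt b\,\bigl(8/(a\tau)\bigr)^{1/4}$.
Hence $\kappa(\FF_{a,b})=0$.
\item $\kappa(\mathbb L_{\alpha,\beta})=\sqrt{(\alpha-\beta)/(\alpha+\beta)}$.
\item $\kappa(\GG)=\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) \textit{One graph.}
Since $\ker L$ is spanned by $\one$, we can write $(\e_i-\e_j)\T=h\T L$. By
\eqref{LR}, $\|(\e_i-\e_j)\T R_\tau\|\le2\|h\|_1/\tau$.

2) \textit{The family $\FF_{a,b}$.}
Let $f\T=(\e_i-\e_j)\T R_\tau$ and $h_k=f_k/\psi_k$. Put
\[
X=\sum_k\psi_kh_k^2,\qquad Y=\tfrac12\sum_{k,l}\psi_ka_{kl}(h_k-h_l)^2 .
\]
Since $\psi\T L=0$, we have $\sum_{k,l}\psi_ka_{kl}(h_k^2-h_l^2)=0$, and so
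$f\T Lh=Y$. Multiplying $f\T(I+\tau L)=(\e_i-\e_j)\T$ by $h$ gives
\[
M:=h_i-h_j=X+\tau Y .
\]
For real $x\ge x'$,
\[
\tfrac12(x-x')^2\le x|x|-x'|x'|\le(|x|+|x'|)(x-x').
\]
Join $i$ to $j$ by a simple path of pairs with $a_{kl}+a_{lk}\ge a$. Telescoping
$h_k|h_k|$ along it and using the Cauchy--Schwarz inequality, we find
\[
\frac{M^2}2\le\sum_{\{k,l\}\in\text{path}}(|h_k|+|h_l|)\,|h_k-h_l|
\le\sqrt{4X}\sqrt{2Y/a}\le\frac M2\sqrt{\frac8{a\tau}} .
\]
The last step uses $2\sqrt{X\tau Y}\le M$. Therefore
$\|f\|^2\le bX\le bM\le b\sqrt{8/(a\tau)}$.

3) \textit{Chains.}
The case $\beta=\alpha$ follows from part 2. Otherwise put $q=\beta/\alpha<1$
and $\psi=(1,q,\dots,q^{N-1})\T$. For any vector $f$ and $l<N$, the first $l$
entries of $f\T L$ sum to $\beta f_l-\alpha f_{l+1}$. In particular
$\psi\T L=0$. If $f\T$ is a row of $R_\tau$, then \eqref{LR} gives
$|\alpha f_{l+1}-\beta f_l|\le1/\tau$. By induction,
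\begin{equation}\label{chain}
|f_l-f_1\psi_l|\le\frac1{(\alpha-\beta)\tau},\qquad 1\le l\le N .
\end{equation}
Also $\|f-f_1\psi\|_1\le1+1/(1-q)$. Hence $\|f-f_1\psi\|=O(\tau^{-1/2})$ and,
uniformly in $N$,
\begin{equation}\label{chain2}
\diam R_\tau=\|\psi\|\max_{i,j}\bigl|(R_\tau)_{i1}-(R_\tau)_{j1}\bigr|
+O(\tau^{-1/2}).
\end{equation}
Note that $\|\psi\|$ increases to $(1-q^2)^{-1/2}$ as $N\to\infty$.

For the upper bound, fix $N_0$. By part 1, chains with $N<N_0$ do not affect
$\kappa$. For $N\ge N_0$, summing \eqref{chain} over $l\le N_0$ gives
\[
0\le f_1\le\frac{1-q}{1-q^{N_0}}\Bigl(1+\frac{N_0}{(\alpha-\beta)\tau}\Bigr).
\]
Insert this in \eqref{chain2}, let $\tau\to\infty$, and then let
$N_0\to\infty$. This gives $\kappa\le(1-q)/\sqrt{1-q^2}$.

For the lower bound, $\psi\T R_\tau=\psi\T$ implies
$\max_i(R_\tau)_{i1}\ge1/\|\psi\|_1\ge1-q$. The matrix $P=I-L/(\alpha+\beta)$ is
stochastic and tridiagonal, and
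\[
R_\tau=(1-\vartheta)\sum_{l\ge0}\vartheta^lP^l,\qquad
\vartheta=\frac{\tau(\alpha+\beta)}{1+\tau(\alpha+\beta)} .
\]
Hence $(R_\tau)_{N1}\le\vartheta^{N-1}$. Let $N\to\infty$ and then
$\tau\to\infty$ in \eqref{chain2}. We obtain
$\kappa\ge(1-q)/\sqrt{1-q^2}=\sqrt{(\alpha-\beta)/(\alpha+\beta)}$.

4) \textit{All graphs.}
For fixed $\tau$, scaling the weights of any graph to zero makes $R_\tau\to I$,
and $\diam I=\sqrt2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:design} and part 1 of Theorem~\ref{thm:graphs} recover the
solvability statement of \cite[Theorem~1]{source}, with its rate $O(\eps)$ on
each graph. Under Assumption~\ref{ass:agent} alone, part 2 gives for the same
protocol
\[
\sup_{\G\in\FF_{a,b}}\Gamma(\PP_{\delta,\eps},\G)
\le(\gamma_0+\delta)\sqrt b\,(8\eps/a)^{1/4}+c\,\eps .
\]
As in \cite{source}, the norm compares one output difference with the total
disturbance energy. We make no claim about the stacked vector of all
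differences.
\end{remark}

\section{Uniform scale-free $H_\infty$ almost regulated output synchronization}
\label{sec:reg}

The reference now enters only through $y_i-y_r$, so a generator that learns it
is exposed to the disturbances. We therefore place the internal model inside the
averaging filter. In this section and the next, $c$ denotes constants that are
independent of $\eps\in(0,1]$, of $s$ and of the graph. We keep the notation
$\sigma=1+\eps s$.

\medskip\noindent\textbf{Step I: choosing the internal model.}
Suppose that $A_r$ has no eigenvalue in $\Cp$. Let $\Omega\subset\Cz$ be a
finite set, closed under conjugation, that contains $0$ and the eigenvalues of
$A_r$ on $\Cz$. Let $m\ge1$ bound the sizes of their Jordan blocks. Choose one
integer $n\ge m$ that is admissible in Step II of Section~\ref{sec:sync} for
every model. Define
\begin{equation}\label{gphi}
g(s)=\frac1{\eps\sigma}+\sum_{\mu\in\Omega}\frac1{s-\mu},\qquad
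\phi(s)=1-\prod_{\mu\in\Omega}\Bigl(1-\bigl(1+\eps(s-\mu)\bigr)^{-n}\Bigr)^m .
\end{equation}
Both have real coefficients. The function $\phi$ is stable and has relative
degree at least $n$, and $1-\phi$ vanishes to order at least $m$ on $\Omega$.
For $s\in\Cz\setminus\Omega$, put $\rho=\mathrm{dist}(s,\Omega)\le|s|$. Then
\begin{equation}\label{est}
\re g=\frac1{\eps|\sigma|^2},\qquad|\phi|\le c|\sigma|^{-n},\qquad
|1-\phi|\le c\min\{1,\eps\rho\}^m .
\end{equation}
For the second estimate, expand the product and use
$|\sigma|\le(1+|\mu|)\,|1+\eps(s-\mu)|$. The third follows from \eqref{rolloff}.

\medskip\noindent\textbf{Step II: designing precompensators.}
Use \eqref{pre1}--\eqref{pre2} with this $n$ and any fixed strictly proper
stable $Q$, for instance $Q=0$.

\medskip\noindent\textbf{Step III: designing the collaborative protocol.}
\begin{tcolorbox}[colback=white]
Agent $i$ sends $\xi_{i,l}=\theta_{i,l}-\hat y_i$ for $l=1,\dots,m$, and
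receives the corresponding sums $\hat\zeta_{i,l}$. With $\theta_{i,0}=0$, it
runs
\begin{equation}\label{pro2}
\begin{aligned}
\theta_{i,l}&=\theta_{i,l-1}
-g(s)\bigl(\bar\zeta_i+\hat\zeta_{i,l}+\iota_i\xi_{i,l}\bigr),
\qquad l=1,\dots,m,\\
r_i&=\sigma^n\phi(s)\,\theta_{i,m}.
\end{aligned}
\end{equation}
Each scalar filter acts componentwise, through one fixed minimal realization.
\end{tcolorbox}
Since $g$ is strictly proper and $\sigma^n\phi$ is proper, the controllers have
the form \eqref{protocol}.

\begin{theorem}\label{thm:reg}
Let Assumption~\ref{ass:agent} hold, and let $A_r$ have no eigenvalue in $\Cp$.
For every $\eps\in(0,1]$ and every rooted pair $(\G,\mathscr C)$, protocol
\eqref{pre1}, \eqref{pre2}, \eqref{pro2} has the following properties.
\begin{enumerate}
\item Without disturbances, $y_i-y_r\to0$ for all $i$ and all initial
conditions.
\item The $H_\infty$ norm from $\omega$ to $y_i-y_r$ is at most
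$c_{\bar L}\,\eps$, where $c_{\bar L}$ does not depend on $\eps$.
\item If $\G$ is undirected and its nonzero weights are at least $a\in(0,1]$,
this norm is at most $c\,(\eps/a)^{1/4}$, with $c$ independent of $N$, $\G$ and
$\mathscr C$.
\end{enumerate}
Thus, for each $a$, Problem~\ref{prob2} is solvable on the set of all pairs in
part 3.
\end{theorem}

\begin{proof}
1) \textit{The closed loop.}
Put $d_0=d-\one\otimes y_r$ and $d_l=d_0+\theta_l$, where $\theta_l$ stacks the
$\theta_{i,l}$. The stacked input of $g$ in \eqref{pro2} is $\bar Ld_l$. Hence
\[
d_l=d_{l-1}-g(s)\bar Ld_l ,
\]
and each stage has transfer matrix $(I+g\bar L)^{-1}$. Write $g=g_1/g_2$ with
coprime polynomials. The eigenvalues of a stage are the roots of
$g_2+\lambda g_1$, where $\lambda\in\Cp$ is an eigenvalue of $\bar L$. Such a
root is not a pole of $g$, and satisfies $\re g=-\re(1/\lambda)<0$. But
$\re g\ge0$ on the closed right half plane away from the poles. Every stage is
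therefore exponentially stable. Its transfer matrix vanishes on $\Omega$,
because $\bar L$ is invertible.

2) \textit{Regulation without disturbances.}
Let $\mathcal S_l$ consist of the sums of an exponentially decaying signal and a
signal $\sum_{\mu\in\Omega}p_\mu(t)e^{\mu t}$, where the $p_\mu$ are polynomials
of degree less than $l$. Signals in $\mathcal S_0$ decay. Suppose that the
transfer matrix of an exponentially stable system vanishes to order $j\le l$ on
$\Omega$. Then the system maps $\mathcal S_l$ into $\mathcal S_{l-j}$, for every
initial state.

For $\omega=0$ we have $d_0\in\mathcal S_m$, and so $d_m\in\mathcal S_0$. By
\eqref{comp}, up to decaying terms,
\[
y-\one\otimes y_r=d_0+\phi\,\theta_m=(1-\phi)d_0+\phi\,d_m .
\]
Both terms on the right are in $\mathcal S_0$. This proves part 1.

3) \textit{The gain on a fixed graph.}
For zero initial conditions, including $x_r(0)=0$,
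\begin{equation}\label{regT}
y=\bigl[(1-\phi)I+\phi\,(I+g\bar L)^{-m}\bigr]d+\diag\{J_{\eps,i}\}\,\omega .
\end{equation}
By \eqref{est}, $|1-\phi|\le c\eps|s|$ on $\Cz$. Since $H$ is strictly proper,
the terms with $1-\phi$ and $J_{\eps,i}$ contribute at most $c\eps$ to the gain
to $y_i$. For $s\in\Cz\setminus\Omega$, the remaining term contributes at most
\begin{equation}\label{rest}
c\,|\sigma|^{-1}\,\bigl\|\e_i\T(I+g\bar L)^{-m}\bigr\|\,\max_\MM\|H(s)\| .
\end{equation}
For fixed $\bar L$, the function $(1+|z|)\|(I+z\bar L)^{-1}\|$ is continuous on
$\re z\ge0$ and bounded at infinity, so it is bounded. Hence, with a constant
$c'_{\bar L}$,
\[
\|(I+g\bar L)^{-m}\|\le c'_{\bar L}/\re g=c'_{\bar L}\,\eps|\sigma|^2 .
\]
Since $|\sigma|\,\|H(s)\|\le c$, part 2 follows.

4) \textit{The gain on undirected graphs.}
Now $\bar L$ is symmetric and positive definite. Put $t=\re g$ and
$f=(I+t\bar L)^{-1}\e_i$. For $\lambda>0$ we have
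$|1+g\lambda|^m\ge1+t\lambda$. By the spectral theorem,
$\|\e_i\T(I+g\bar L)^{-m}\|\le\|f\|$. Moreover,
\[
f_i=\|f\|^2+tY,\qquad
Y=f\T\bar Lf=\sum_{k<l}a_{kl}(f_k-f_l)^2+\sum_k\iota_kf_k^2 .
\]
Take a simple path from $i$ to a node of $\mathscr C$, and append an auxiliary
node at which $f$ is zero. Telescoping $f_k^2$ along this path gives
\[
f_i^2\le2\|f\|\sqrt{Y/a}\le f_i/\sqrt{at}.
\]
Thus $\|f\|^2\le f_i\le(at)^{-1/2}$, that is,
$\|f\|\le(\eps/a)^{1/4}|\sigma|^{1/2}$. Substitution in \eqref{rest} proves
part 3.
\end{proof}

\begin{remark}
We do not determine the optimal uniform accuracy for regulation on directed
families.
\end{remark}

\section{Solvability of uniform $H_\infty$ almost output synchronization}

Under Assumption~\ref{ass:zero}, Theorem~\ref{thm:exact} shows that
Problem~\ref{prob1} is solvable exactly when $\gamma_0=0$ or $\kappa(\FF)=0$.
Without that assumption there is a further possibility. A local filter with
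poles on $\Cz$ may reject the disturbance but leave a persistent offset, and the
network can then equalize these offsets.

\begin{definition}
A model is \emph{locally reconstructible} if $H_y=Q^0H_z$ for some rational
matrix $Q^0$, possibly improper, without poles in $\Cp$.
\end{definition}

\begin{theorem}\label{thm:iff}
Let Assumption~\ref{ass:agent} hold. Problem~\ref{prob1} is solvable on $\FF$ if
and only if
\begin{enumerate}
\item $\kappa(\FF)=0$, or
\item every model in $\MM$ is locally reconstructible.
\end{enumerate}
In the second case it is solvable on all of $\GG$.
\end{theorem}

\begin{proof}
1) \textit{Necessity.}
Suppose that $\gamma^*(\FF)=0<\kappa(\FF)$, and fix a model. By
Lemma~\ref{lem:lower}, there are rational matrices $Q_l$ without poles in $\Cp$
such that $Q_lH_z\to H_y$ uniformly on $\Cp$. By (F3), the matrices
$Q_lH_zH_z^\dagger$ have no poles in $\Cp$. They converge to
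$Q^0:=H_yH_z^\dagger$, locally uniformly on $\Cp$ away from the poles of
$H_z^\dagger$. By (F2), $Q^0$ has no poles in $\Cp$. Finally,
\[
Q^0H_z=\lim_lQ_lH_zH_z^\dagger H_z=\lim_lQ_lH_z=H_y .
\]

2) \textit{The protocol for sufficiency.}
The first case is covered by Theorem~\ref{thm:design}. In the second, let
$\Omega$ consist of $0$ and the poles on $\Cz$ of the matrices $Q^0$ of all
models. Let $m\ge1$ bound the orders of these poles. Take a common admissible
$n\ge m$ so large that every $s^{-n}Q^0$ is strictly proper, and define $g,\phi$
by \eqref{gphi}.

Use \eqref{pre1} with $Q=\phi Q^0$, so that
\[
H=(1-\phi)H_y .
\]
In \eqref{pre2}, use a second parameter $\eps'$. Step 1 in the proof of
Theorem~\ref{thm:design} allows us to choose it so that
$\|J_{\eps'}\|\hi\le\eps$ for every model. Apply \eqref{pro2} with $\iota_i=0$,
$\bar\zeta_i=\zeta_i$ and $r_i=(1+\eps's)^n\phi\,\theta_{i,m}$.

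3) \textit{Synchronization without disturbances.}
The matrix $A_Q$ has no eigenvalues in $\Cp$. Its eigenvalues on $\Cz$ lie in
$\Omega$, and by minimality their Jordan blocks have size at most $m$. Hence the
estimation error $C\tilde x-C_Qx_Q$ of each agent is in $\mathcal S_m$ when
$\omega=0$.

Let $\Pi=(I\ \ {-\one})$, which subtracts the signal of agent $N$ from the
others. Then $\Pi L=\hat L\Pi$, where the eigenvalues of $\hat L$ are the nonzero
eigenvalues of $L$ and so lie in $\Cp$. The filters $g$ and $\phi$ are the same
for all agents. Steps 1 and 2 in the proof of Theorem~\ref{thm:reg} therefore
apply to the differences, with $\hat L$ in place of $\bar L$ and $\Pi d$ in place
of $d_0$. They give $\Pi y\to0$. The protocol is scale-free, and so every
$T_{ij}$ is stable.

4) \textit{The disturbance gain.}
Formula \eqref{regT} holds with $L$ and $J_{\eps'}$ in place of $\bar L$ and
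$J_\eps$. Let $s\in\Cz\setminus\Omega$. Apply \eqref{resbound} with $z=1/g$, and
use $|\sigma|\le c(1+\rho)$. This gives
\[
\|(I+gL)^{-1}\|\row\le\frac{|g|}{\re g}
\le|\sigma|+\frac{\eps|\sigma|^2|\Omega|}{\rho}
\le c|\sigma|\Bigl(1+\frac1\rho\Bigr).
\]
Since $n\ge m$, \eqref{est} bounds the row norm of the bracket in \eqref{regT} by
$c(1+1/\rho)^m$. Using $H=(1-\phi)H_y$, we obtain
\[
\|T_{ij}(s)\|\le c\Bigl(1+\frac1\rho\Bigr)^m\min\{1,\eps\rho\}^m
\max_\MM\|H_y(s)\|+2\eps .
\]
For $\rho\le1$ the first term is at most $c\eps^m$. For $\rho\ge1$ it is at most
$c\eps\max_\MM\|sH_y(s)\|\le c\eps$. By continuity the bound extends to
$\Omega$. Hence $\Gamma\le c\eps$ on all of $\GG$.
\end{proof}

\section{Examples}\label{sec:ex}

The following cases are evaluated analytically.

\medskip\noindent\textbf{Case 1: single integrators.}
Let $\dot y_i=u_i+\omega_i$ and $z_i=y_i$, with target $A_d=0$. These agents
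already equal the target model of \cite{source}. For scalars $F,K>0$, the
protocol given there is
\[
\eps\dot{\hat x}=-FL\chi+K(Ly-\hat x),\qquad
\eps\dot\chi=-F\chi+\hat x-L\chi,\qquad u=-F\chi/\eps .
\]
Along an eigenvector of $L$ with eigenvalue $\lambda>0$, its static gain from
$\omega$ to $y$ is $\eps(1/\lambda+1/F+1/K)$. The undirected path with unit
weights has the eigenvalue $4\sin^2(\pi/2N)\le\pi^2/N^2$. The end entries of the
corresponding unit eigenvector differ by
$2\sqrt{2/N}\cos(\pi/2N)\ge2/\sqrt N$. Hence
\[
\|T_{1N}\|\hi\ge2\eps N^{3/2}/\pi^2\ge\eps N^{3/2}/5 ,
\]
and no fixed $\eps$ gives a bound for all $N$. For these agents $\gamma_0=0$, so
Theorem~\ref{thm:design} gives $\Gamma\le c\eps$ on all of $\GG$ after replacing
$\gamma_0+\delta$ by the actual filter error if that error is zero, and in
general gives $\Gamma\le\sqrt2\,\delta+c\eps$. Thus $\gamma^*(\GG)=0$. The same
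conclusion holds for the agents simulated in \cite{source}, which have
$C_i^m=I$.

\medskip\noindent\textbf{Case 2: no local measurement.}
Let $\dot y_i=-y_i+u_i+\omega_i$ and $z_i=0$. Both assumptions hold, with
$H_y=1/(s+1)$, $H_z=0$ and $\gamma_0=1$. Theorems~\ref{thm:exact}
and~\ref{thm:graphs} give the following values. Each family contains graphs of
all sizes.
\begin{center}
\begin{tabular}{lc}
\hline
Family $\FF$ & $\gamma^*(\FF)$\\
\hline
Connected undirected graphs with unit weights & $0$\\
Directed rings with unit weights & $0$\\
Chains with $\alpha=1.1$ and $\beta=0.9$ & $1/\sqrt{10}$\\
Directed paths with unit weights & $1$\\
All graphs with a spanning tree & $\sqrt2$\\
\hline
\end{tabular}
\end{center}
One protocol can therefore reach any prescribed accuracy on all directed rings.
If one edge is removed from each ring, no protocol in the sense of
Definition~\ref{def:protocol} that is scale-free can guarantee a gain below $1$.

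\end{document}
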